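# Exact Data Disclosure under the Strong ℓ₁-Privacy Criterion with an Arbitrary Leakage Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds useful data $Y$ that is correlated with private data $X$. It releases $U$ so as to maximize $I(U;Y)$ while every posterior of $X$ stays within $\ell_1$-distance $\epsilon$ of the prior. Zamani, Oechtering and Skoglund approximated this problem to first order for small $\epsilon$, under a rank assumption and a non-degeneracy assumption. We remove both assumptions and the approximation. For every source, we show that at small leakage each optimal posterior has exactly the support of a perfectly private extreme point. It follows that the optimal utility is a convergent power series in $\epsilon$, and we determine its slope. The whole trade-off curve consists of finitely many analytic pieces. For binary $X$ we also remove the assumption of small leakage. An explicit mechanism, computed in $O(|\mathcal Y|\log|\mathcal Y|)$ operations, is optimal for every $\epsilon\ge0$, simultaneously for mutual information, error probability and every other symmetric concave measure of uncertainty.

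## I. Introduction

Data released for a legitimate purpose can also be used to infer sensitive attributes. A privacy mechanism limits such inferences by randomizing the data, and the design problem is to retain as much useful information as possible.

In [2], $I(U;Y)$ is maximized under the Markov chain $X-Y-U$ and perfect privacy, and the problem is reduced to a linear program. In [3], a small point-wise $\chi^2$-leakage is allowed for an invertible leakage matrix $P_{X|Y}$. The work closest to ours is [1], which introduces the strong $\ell_1$-privacy criterion. Its main result [1, Theorem 2] approximates the optimum within $o(\epsilon)$ by the best of up to $\binom{|\mathcal Y|}{|\mathcal X|}^{|\mathcal Y|}$ linear programs. It requires a leakage matrix of full row rank, a source in a non-degenerate class $\mathcal H_{XY}$, and small $\epsilon$. In [4], the error of this approximation is bounded. In [5], the approximation is extended to letter-dependent leakages.

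It is also known that problems with point-wise constraints can be written exactly over the extreme points of the set of feasible posteriors. This is done in [6] for local information privacy and in [7] for $\alpha$-lift; see also [8]. We start from that formulation. It does not say which extreme points are used, or how the optimum depends on $\epsilon$.

For binary $X$, [9] gives a perfectly private mechanism that is shown to be optimal when $|\mathcal Y|=3$. Explicit optimal mechanisms for an agent that also observes the private data appear in [9]–[11]. When the agent observes only $Y$, we know of no earlier closed form for arbitrary $\mathcal Y$, even at $\epsilon=0$.

Our contributions are the following.

**(i)** In Sections III-A and III-B, we treat every source. We identify the optimal posteriors for small $\epsilon$, prove that the optimum is analytic at $\epsilon=0$ and piecewise analytic everywhere, and find its slope at zero. Theorem 2 of [1] follows without its assumptions on the source and with an explicit quadratic error.

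**(ii)** In Section III-C, we solve the problem in closed form for binary $X$, any $\mathcal Y$ and any $\epsilon$. This covers all numerical examples in [1].

**(iii)** In Section IV, we study the range of leakage and the size of the exact program. We also show that the simultaneous optimality in (ii) fails for ternary $X$.

**(iv)** In Section V, we solve two examples from [1] exactly.

Section VI concludes, and the longer proofs are in the appendices.

## II. System Model and Problem Formulation

Let $X$ and $Y$ have finite alphabets of sizes $k$ and $m$. Write $A=P_{X|Y}\in\mathbb R^{k\times m}$ and $p=P_Y$, and let all entries of $p$ be positive. We exclude only the case of independent $X$ and $Y$, where $U=Y$ is optimal. Logarithms are natural unless bits are specified, $h_b$ is the binary entropy, and $e_i$ is a unit vector.

The design problem of [1] is

$$
\max_{P_{U|Y}} I(U;Y)\quad\text{subject to}\quad X-Y-U,\qquad \|P_{X|U=u}-P_X\|_1\le\epsilon\ \ \forall u. \tag{1}
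$$

The feasible posteriors of $Y$ form the polytope

$$
\mathbb S_\epsilon=\{q\ge0:\ \mathbf 1^Tq=1,\ \|A(q-p)\|_1\le\epsilon\}.
$$

By Bayes' rule, a feasible mechanism is the same as a finite family of weights $P_u\ge0$ and posteriors $q_u\in\mathbb S_\epsilon$ with $\sum_uP_uq_u=p$. The value of (1) is $H(Y)-h(\epsilon)$, where

$$
h(\epsilon)=\min\Big\{\sum_uP_uH(q_u):\ P_u\ge0,\ q_u\in\mathbb S_\epsilon,\ \sum_uP_uq_u=p\Big\}. \tag{2}
$$

The function $h$ is non-increasing and vanishes for $\epsilon\ge2$. The next fact is the known extreme-point formulation [2], [6], [7].

**Proposition 1.** Every posterior of an optimal mechanism is a vertex of $\mathbb S_\epsilon$. Hence (2) is a linear program in the weights of the vertices.

*Proof.* Splitting any other posterior into vertices preserves feasibility and strictly lowers the average entropy. ∎

**Definition 1.** Let $\mathcal T$ be the set of vertices of $\mathbb S_0=\{q\ge0:Aq=P_X\}$. For $t\in\mathcal T$ with support $\Omega_t$, let

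$$
\mathbb B_t=\{v:\ \operatorname{supp}v\subseteq\Omega_t,\ \mathbf 1^Tv=0,\ \|Av\|_1\le1\}.
$$

The columns of $A$ indexed by $\Omega_t$ are linearly independent, so $\mathbb B_t$ is a symmetric polytope. Let $\mathbb B_t^*$ be its vertex set. Let $\bar\epsilon>0$ be the largest $\epsilon$ such that $t+\epsilon v\ge0$ for all $t\in\mathcal T$ and $v\in\mathbb B_t$.

Write $\log t$ for the vector with entries $\log t(y)$ on $\Omega_t$ and zero elsewhere. For $\epsilon\le\bar\epsilon$ and $v\in\mathbb B_t$, we have $t+\epsilon v\in\mathbb S_\epsilon$ and

$$
H(t+\epsilon v)=H(t)-\epsilon\langle\log t,v\rangle-D(t+\epsilon v\,\|\,t). \tag{3}
$$

**Remark 1.** The assumptions of [1] say that $A$ has rank $k$ and $|\Omega_t|=k$ for every $t\in\mathcal T$. We write $P_{XY}\in\mathcal H_{XY}$ in this case. The matrix $M$ of [1] has the same row space as $A$, so its quantities $t_\Omega$ and $H_\Omega$ equal $A_\Omega^{-1}P_X$ and $A_\Omega^{-1}$. The set $\mathbb B_t^*$ then consists of the $k(k-1)$ vectors $\frac12A_{\Omega_t}^{-1}(e_x-e_{x'})$, $x\ne x'$, extended by zeros.

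## III. Privacy Mechanism Design

Outside $\mathcal H_{XY}$, a vertex can acquire new non-zero entries as soon as leakage is allowed. Its entropy then has no Taylor expansion, and the method of [1] does not apply. We first show that optimal mechanisms avoid such vertices.

### A. Supports of the optimal posteriors

We work near an arbitrary leakage level $\epsilon_0\ge0$.

**Lemma 1.** There are finitely many pairs $(t_j,v_j)$ such that, for all sufficiently small $\eta>0$, the vertices of $\mathbb S_{\epsilon_0+\eta}$ are the vectors $q_j(\eta)=t_j+\eta v_j$. Each $t_j$ is a vertex of $\mathbb S_{\epsilon_0}$. If $\epsilon_0>0$, the same holds for $\mathbb S_{\epsilon_0-\eta}$ with another list of pairs.

*Proof.* The polytope $\mathbb S_\epsilon$ is defined by $\mathbf 1^Tq=1$, $q\ge0$, and $s^TA(q-p)\le\epsilon$ for $s\in\{\pm1\}^k$. Choose $m-1$ inequalities whose normals form a basis together with $\mathbf 1$, and make them equalities. The solution is affine in $\epsilon$, and it is a vertex exactly when it is feasible. This happens on a closed, possibly empty, interval of values of $\epsilon$. Every vertex arises from one of these finitely many choices. It suffices to take $\eta$ smaller than the distance from $\epsilon_0$ to every interval endpoint other than $\epsilon_0$. ∎

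Call the index $j$ *regular* if $\operatorname{supp}v_j\subseteq\operatorname{supp}t_j$.

**Theorem 1.** Let $P_{XY}$ and $\epsilon_0\ge0$ be arbitrary. For all sufficiently small $\eta>0$, every optimal mechanism for leakage $\epsilon_0+\eta$ gives weight zero to every $q_j(\eta)$ whose index is not regular.

*Proof.* See Appendix A. ∎

A non-regular posterior costs an additional entropy of order $\eta\log(1/\eta)$. It cannot simply be deleted, because the other posteriors may need it in order to average to $p$. The proof restores the average at a cost of only $O(\eta)$ per unit of deleted weight.

### B. Exact solution and its expansion

**Theorem 2.** The following hold for every $P_{XY}$.

(a) For all sufficiently small $\epsilon$,

$$
h(\epsilon)=\min\Big\{\sum_{t\in\mathcal T}\sum_{v\in\mathbb B_t^*}P_{t,v}H(t+\epsilon v):\ P_{t,v}\ge0,\ \sum_{t,v}P_{t,v}(t+\epsilon v)=p\Big\}. \tag{4}
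$$

Every optimal mechanism uses only the posteriors in (4).

(b) There are points $0=\tau_0<\dots<\tau_N=2$ with the following property. On each $[\tau_i,\tau_{i+1})$ there is an optimal mechanism with at most $m$ letters, whose posteriors are affine in $\epsilon$ and whose weights are rational in $\epsilon$. On this interval, $h$ coincides with a function that is real analytic on an open interval containing $[\tau_i,\tau_{i+1})$.

In particular, for small $\epsilon\ge0$ the value of (1) is a convergent series

$$
H(Y)-h(0)+c_1\epsilon+c_2\epsilon^2+\cdots. \tag{5}
$$

*Proof.* See Appendix B. ∎

Dropping the divergence in (3) gives the single linear program

$$
\tilde h(\epsilon)=\min\Big\{\sum_{t\in\mathcal T}\big(P_tH(t)-\epsilon\langle\log t,g_t\rangle\big):\ P_t\ge0,\ g_t\in P_t\mathbb B_t,\ \sum_t(P_tt+\epsilon g_t)=p\Big\}. \tag{6}
$$

For $P_{XY}\in\mathcal H_{XY}$, this is the best value among the programs of [1, Theorem 2]. Indeed, letters with the same support can be merged without changing the linearized cost, and at most $m$ weights need be positive. The next corollary therefore extends that theorem to all sources.

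**Corollary 1.** If $\epsilon\le\bar\epsilon$ and (4) holds, in particular for all small $\epsilon$, then

$$
0\le\tilde h(\epsilon)-h(\epsilon)\le(\epsilon/\bar\epsilon)^2\log2 .
$$

*Proof.* A feasible point of (6) gives a mechanism with posteriors $t+\epsilon g_t/P_t$, so $h\le\tilde h$ by (3).

Conversely, grouping an optimum of (4) by $t$ gives a feasible point of (6). Its cost exceeds $h(\epsilon)$ by the average divergence in (3). Put $\theta=\epsilon/\bar\epsilon$. By symmetry of $\mathbb B_t$, the ratio $\epsilon v(y)/t(y)$ lies in $[-\theta,\theta]$, and it has mean zero under $t$. Convexity gives

$$
D(t+\epsilon v\|t)\le\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big]=\sum_{n\ge1}\frac{\theta^{2n}}{2n(2n-1)}\le\theta^2\log2.\qquad∎
$$

The slope $c_1$ can be read off the perfect privacy problem. Let $\Pi$ be its set of optimal weights $(P_t)_{t\in\mathcal T}$, and let

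$$
\Lambda=\{\lambda\in\mathbb R^m:\ \langle\lambda,t\rangle\le H(t)\ \ \forall t\in\mathcal T,\ \ \langle\lambda,p\rangle=h(0)\}
$$

be its set of dual optima.

**Theorem 3.** For every $P_{XY}$,

$$
c_1=\min_{\lambda\in\Lambda}\max_{P\in\Pi}\sum_tP_t\,\sigma_t(\lambda),\qquad \sigma_t(\lambda)=\max_{v\in\mathbb B_t}\langle\log t+\lambda,v\rangle. \tag{7}
$$

Moreover, $c_1=0$ if and only if some $\lambda\in\Lambda$ satisfies $t(y)=e^{-\lambda(y)}$ on $\Omega_t$ for every $t$ used by some $P\in\Pi$. In that case $c_2>0$. Thus the gain from a small leakage is of exact order $\epsilon$ or $\epsilon^2$.

*Proof.* See Appendix C. ∎

### C. Closed-form solution for binary private data

Let $k=2$ and let $\epsilon\ge0$ be arbitrary. Put $\delta=\epsilon/2$ and $z_y=P_{X|Y}(1|y)-P_X(1)$. The privacy criterion becomes $|\langle z,q\rangle|\le\delta$.

Call a letter *low* if $z_y<-\delta$ and *high* if $z_y>\delta$. Let $\ell_0$ and $r$ be the total probabilities of the low and the high letters. After exchanging the two values of $X$ if necessary, assume that

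$$
\bar z:=\sum_{y:\,|z_y|>\delta}p(y)z_y\ge0 .
$$

If $r=0$, then $\ell_0=0$ and we release $U=Y$. Assume from now on that $r>0$.

Arrange the letters on $[0,1]$ as consecutive intervals of lengths $p(y)$, in non-decreasing order of $z_y$. Let $z(s)$ be the resulting step function, and define

$$
G_+(\alpha,\beta)=\int_0^\alpha(z(s)-\delta)\,ds+\int_{1-r}^{1-r+\beta}(z(s)-\delta)\,ds .
$$

Let $\ell$ be the smallest number in $[\ell_0,1-r]$ with $G_+(\ell,r)\le0$. It exists because $G_+(1-r,r)=-\delta$. By minimality, $z(s)<\delta$ for $s<\ell$. Define also

$$
G_-(\alpha,\beta)=\int_\alpha^\ell(z(s)+\delta)\,ds+\int_{1-r+\beta}^1(z(s)+\delta)\,ds .
$$

On $[0,\ell]\times[0,r]$, the function $G_+$ strictly decreases in $\alpha$ and strictly increases in $\beta$. Its zero set is therefore a strictly increasing polygonal curve from $(0,0)$ to a point $(\alpha_1,r)$. We construct a path $\Gamma$ from $(0,0)$ to $(\ell,r)$.

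*Case 1: $G_+(\ell,r)=0$.* Then $\alpha_1=\ell$, and $\Gamma$ is this curve.

*Case 2: $G_+(\ell,r)<0$.* Then $\ell=\ell_0$, $\delta>0$ and $\alpha_1<\ell$. The function $G_-$ strictly increases in $\alpha$ and strictly decreases in $\beta$. Also $G_-(0,0)>0>G_-(\alpha_1,r)$, and

$$
G_++G_-=\bar z+\delta(\ell+r)-2\delta(\alpha+\beta).
$$

Hence the curve meets $\{G_-=0\}$ exactly once, at the point with

$$
\alpha+\beta=\frac{\ell+r}{2}+\frac{\bar z}{2\delta}.
$$

The path $\Gamma$ follows $\{G_+=0\}$ up to this switching point, and then follows $\{G_-=0\}$ to $(\ell,r)$.

**Definition 2.** Cut $\Gamma$ at the switching point, if there is one, and wherever $\alpha$ or $1-r+\beta$ passes from one letter to the next. On each resulting segment $u$, these two positions lie in fixed letters $y_u$ and $y_u'$. Let $(a_u,b_u)$ be the increment of $(\alpha,\beta)$ along the segment. The *sweep mechanism* has one output for each segment, with

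$$
P_{YU}(y_u,u)=a_u,\qquad P_{YU}(y_u',u)=b_u .
$$

The remaining mass, which occupies $(\ell,1-r)$, is disclosed unchanged.

Either $G_+$ or $G_-$ is constant along each segment, so its posterior satisfies $\langle z,q_u\rangle=\pm\delta$. The letters disclosed unchanged have $|z_y|\le\delta$. The mechanism is therefore feasible. After sorting, it is computed in $O(m)$ arithmetic operations.

**Theorem 4.** Let $X$ be binary and $\epsilon\ge0$. For every concave, permutation-invariant function $\Phi$ of a distribution on $\mathcal Y$, the sweep mechanism minimizes $\sum_uP_u\Phi(q_u)$ among all feasible mechanisms. In particular,

$$
\max I(U;Y)=H(Y)-\sum_u(a_u+b_u)\,h_b\Big(\frac{b_u}{a_u+b_u}\Big). \tag{8}
$$

*Proof.* See Appendix D. ∎

**Remark 2.** The choice $\Phi(q)=1-\max_yq(y)$ shows that the same mechanism minimizes the MAP error probability, which is used as a second utility measure in [1]. Theorem 4 also applies to any $\mathcal X$ when $A$ has rank two. In that case $Ae_y-P_X=z_yd$ for a fixed vector $d$ with $\|d\|_1=2$, and the criterion takes the same form.

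**Remark 3.** At $\epsilon=0$, the construction is the northwest corner rule for a transportation problem [12]. The optimality proof compares the two kinds of error in a binary test, as in Blackwell's comparison of experiments [13].

## IV. Geometric Interpretation and Discussion

Represent each letter $y$ by the point $P_{X|Y=y}$. A vertex $t\in\mathcal T$ is then a simplex of such points with $P_X$ in its relative interior. The class $\mathcal H_{XY}$ requires all these simplices to have full dimension.

Theorem 2 says that an optimal posterior of $X$ stays in its simplex, whatever the dimension. It moves to a vertex of the intersection of that simplex with the $\ell_1$-ball. On $\mathcal H_{XY}$, each output therefore changes the probabilities of just two values of $X$, by $\pm\epsilon/2$.

On $\mathcal H_{XY}$, the range of leakage is explicit. The range given for the approximation in [1, Proposition 8] is $\epsilon<\min\{\epsilon_1,\epsilon_2\}$, where $\epsilon_1$ concerns the infeasible bases and

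$$
\epsilon_2=\frac{\min_{t,\,y\in\Omega_t}t(y)}{\max_t\|A_{\Omega_t}^{-1}\|_2}.
$$

The exact formula holds on a larger range, and $\epsilon_1$ is not needed.

**Proposition 2.** If $P_{XY}\in\mathcal H_{XY}$, then (4) holds for all $\epsilon\le\bar\epsilon$. Moreover, $\bar\epsilon\ge\sqrt2\,\epsilon_2$.

*Proof.* For any $c\in\mathbb R^m$, the program $\max\{c^Tq:Aq=P_X,\ q\ge0\}$ has a basis $\Omega_t$ that is both primal and dual feasible. Given $q\in\mathbb S_\epsilon$, choose $v\in\mathbb B_t$ with $A(t+\epsilon v)=Aq$. We have $t+\epsilon v\ge0$, and dual feasibility does not depend on the right-hand side. Hence $c^Tq\le c^T(t+\epsilon v)$. Since $c$ is arbitrary, $\mathbb S_\epsilon$ is the convex hull of the posteriors in (4), and Proposition 1 applies.

For the second claim, a zero-sum vector with $\ell_1$-norm at most one has $\ell_2$-norm at most $1/\sqrt2$. Thus $|v(y)|\le\|A_{\Omega_t}^{-1}\|_2/\sqrt2$ for $v\in\mathbb B_t$. ∎

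For degenerate sources, the range in Theorem 2(a) can be exponentially smaller than $\bar\epsilon$.

**Proposition 3.** For all small $\gamma>0$, there is a source with $k=3$, $m=5$ and $\bar\epsilon=\Theta(\gamma)$ for which (4) fails at $\epsilon=e^{-1/(2\gamma)}$.

*Proof.* See Appendix E. ∎

The set $\mathcal T$ can be exponentially large. When the perfect privacy optimum is unique and non-degenerate, knowing it reduces (4) to polynomial size.

**Proposition 4.** Let $P_{XY}\in\mathcal H_{XY}$. Suppose that $\Pi$ is a single point whose support $\mathcal T^*$ has $m-k+1$ elements. For small $\epsilon$, (4) remains exact with $\mathcal T^*$ in place of $\mathcal T$. It then has $(m-k+1)k(k-1)$ variables.

*Proof.* See Appendix F. ∎

Finally, the restriction on $X$ in Theorem 4 is necessary.

**Proposition 5.** There is a source with $k=3$ for which no perfectly private mechanism is optimal for both mutual information and MAP error probability.

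*Proof.* Take three groups of two letters, with sizes $s_y$ equal to $\{4,5\}$, $\{4,5\}$ and $\{1,3\}$. Let $P_X$ be uniform and $p(y)=s_y/22$. For $y$ in group $i$, let $Ae_y=P_X+(e_i-P_X)/s_y$.

A distribution $q$ lies in $\mathbb S_0$ exactly when the sum of $q(y)/s_y$ is the same over each group. A vertex therefore selects one letter per group and has $q(y)=s_y/S$, where $S$ is the total selected size. For a mechanism made of vertices, averaging the sum over one group gives $\mathbb E[1/S]=1/11$. Hence

$$
I(U;Y)=\mathbb E\log(22/S)\le\log2,
$$

with equality exactly when $S=11$ always. The only optimum thus uses the triples $(5,5,1)$ and $(4,4,3)$, and its MAP estimate is correct with probability $9/22$. The triples $(5,4,1)$ and $(4,5,3)$ achieve $10/22$. ∎

**Remark 4.** Use the same construction with $k$ groups of sizes $\{1,1+n_i\}$. The value is $\log2$ exactly when the positive integers $n_i$ can be split into two sets of equal sum. Deciding this is NP-hard, so an efficient exact solution for all $\mathcal X$ is not to be expected. Hardness of the related privacy funnel problem is proved in [14].

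## V. Example

Consider first the second source in [1, Example 1], which lies outside $\mathcal H_{XY}$. It has $P_{X|Y}(1|\cdot)=(0.2,0.1,0.5)$ and $p=(\frac13,\frac12,\frac16)$, so $z=(0,-0.1,0.3)$. Theorem 4 gives the entire curve:

$$
h(\epsilon)=\begin{cases}
\frac13h_b\big(\frac{1+5\epsilon}4\big)+\frac13h_b\big(\frac{1-5\epsilon}4\big), & 0\le\epsilon\le0.2,\\[3pt]
\frac{2}{3(1+5\epsilon)}\,h_b\big(\frac{1+5\epsilon}4\big), & 0.2\le\epsilon\le0.6,\\[3pt]
0, & \epsilon\ge0.6 .
\end{cases}
$$

The gain near zero is quadratic. The left derivatives at $0.2$ and $0.6$ are infinite, so the analyticity in Theorem 2(b) cannot be extended to the right endpoints.

Next consider [1, Example 2], where $P_{X|Y}(1|\cdot)=(0.3,0.8,0.5,0.4)$ and $p=(\frac12,\frac14,\frac18,\frac18)$. For $\epsilon=0.01$, the sweep mechanism is as follows.

| $(y_u,y_u')$ | $P_u$ | $q_u(y_u')$ | $\langle z,q_u\rangle$ |
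|---|---|---|---|
| $(1,3)$ | 0.1493 | 0.8375 | $+\delta$ |
| $(1,2)$ | 0.3507 | 0.335 | $+\delta$ |
| $(1,2)$ | 0.3540 | 0.315 | $-\delta$ |
| $(4,2)$ | 0.1460 | 0.14375 | $-\delta$ |

The optimal utility is $0.9268$ bits, and the approximation in [1] is $0.9261$ bits.

Now take $\epsilon=0.2$, which exceeds $\bar\epsilon=0.075$ and so lies outside the range of [1]. Letters 3 and 4 are disclosed unchanged. Letters 1 and 2 share two outputs with probabilities $25/64$ and $23/64$, for which $q_u(2)=0.525$ and $0.125$. The optimal utility is $1.1647$ bits.

## VI. Conclusion

For every source, a small increase in leakage is best spent inside the supports of the existing extreme posteriors. This gives an exact small-leakage solution, a convergent expansion and a piecewise analytic trade-off, without rank or non-degeneracy assumptions. For binary private data, the problem is solved at every leakage level by sorting and pairing the letters. For leakage matrices of rank three or more, we have not obtained a closed form, and the exact solution still requires a linear program.

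## Appendix A

We prove Theorem 1. All constants below are independent of $\eta$ and of the mechanism.

If $t_j(y)>0$, the contribution of $y$ to the entropy changes by $O(\eta)$ between $t_j$ and $q_j(\eta)$. If $t_j(y)=0$, then $v_j(y)\ge0$, and the contribution is $v_j(y)\eta\log(1/\eta)+O(\eta)$. Hence there are $C,c>0$ such that, for small $\eta$,

$$
H(q_j(\eta))\ge H(t_j)-C\eta+c\,\eta\log(1/\eta)\,\mathbf 1\{j\text{ not regular}\}. \tag{9}
$$

Let $L=\operatorname{Null}(A)$ if $\epsilon_0=0$, and $L=\{d:\mathbf 1^Td=0\}$ otherwise. Then $\mathbb S_{\epsilon_0}\subseteq p+L$. Since $p$ is positive, there is $\rho>0$ such that $p+d\in\mathbb S_{\epsilon_0}$ whenever $d\in L$ and $\|d\|_1\le\rho$.

The next step is a form of Hoffman's error bound [15]. The cone

$$
\mathcal C=\Big\{Q\ge0:\ \sum_jQ_jv_j\in L\Big\}
$$

is polyhedral and does not depend on $\eta$. Fix a finite set of generators, and call a generator *bad* if it has positive mass on the non-regular indices. Choose $K$ so that the total mass of each bad generator is at most $K$ times its non-regular mass.

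Let $(P_j)$ be optimal weights at $\epsilon_0+\eta$, and suppose that their non-regular mass is $w>0$. Since $\eta\sum_jP_jv_j=p-\sum_jP_jt_j\in L$, we have $P\in\mathcal C$. Write $P$ as a non-negative combination of generators, and let $R$ be the part contributed by the bad ones. Then

$$
R\in\mathcal C,\qquad 0\le R\le P,\qquad \sum_jR_j\le Kw,\qquad R_j=P_j\ \text{ for non-regular }j .
$$

For every $j$, move the weight $R_j$ from $q_j(\eta)$ to $t_j$. By (9), the average entropy changes by at most $CK\eta w-c\eta w\log(1/\eta)$. The average posterior becomes $p-d$, where

$$
d=\eta\sum_jR_jv_j\in L,\qquad \|d\|_1\le KV\eta w,\qquad V=\max_j\|v_j\|_1 .
$$

If $d\ne0$, put $\theta=\|d\|_1/(\rho+\|d\|_1)$. Multiply all weights by $1-\theta$, and add the posterior $p+\rho d/\|d\|_1$ with weight $\theta$. This restores the average $p$ and adds at most $\theta\log m$ to the average entropy.

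All new posteriors lie in $\mathbb S_{\epsilon_0}\subseteq\mathbb S_{\epsilon_0+\eta}$, so the resulting mechanism is feasible. Its cost is at most

$$
h(\epsilon_0+\eta)+\eta w\Big(CK+\frac{KV\log m}{\rho}-c\log\frac1\eta\Big).
$$

The bracket is negative for all $\eta$ below a constant. This contradicts optimality, so $w=0$. ∎

## Appendix B

We prove Theorem 2.

(a) Apply Theorem 1 with $\epsilon_0=0$. For regular $j$ we have $t_j\in\mathcal T$ and $v_j\in\mathbb B_{t_j}$. For $0<\epsilon\le\bar\epsilon$, the set $t_j+\epsilon\mathbb B_{t_j}$ lies in $\mathbb S_\epsilon$. Since $q_j(\epsilon)$ is a vertex of $\mathbb S_\epsilon$, it follows that $v_j\in\mathbb B_{t_j}^*$. All posteriors in (4) are feasible, so (a) follows.

(b) We compare bases for small values of the parameter, as in asymptotic linear programming [16]. Fix $\epsilon_0$ and one of its two sides, and take the vertices $q_j(\eta)$ from Lemma 1.

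Call a set $I$ of indices *basic* if the vectors $q_j(\eta)$, $j\in I$, are linearly independent and $p$ is a combination of them with positive weights. For each $\eta$, some basic set is optimal, and it has at most $m$ elements. Whether $I$ is basic is determined by the signs of finitely many polynomials in $\eta$. So on a small interval $(0,\eta_0)$, each $I$ is either always basic or never basic.

The weights of a basic set are rational in $\eta$ by Cramer's rule. They are bounded, so they have no pole at zero. The cost of the set therefore has the form

$$
a(\eta)+b(\eta)\log\eta,
$$

with $a$ and $b$ analytic near zero. Comparing the lowest-order terms of $a$ and $b$ shows that a function of this form either vanishes identically or has a constant sign for small $\eta>0$. Applying this to differences of costs, we find one basic set that is optimal for all small $\eta$.

By compactness of $[0,2]$, there are finitely many points $\tau_i$ such that a single basic family is optimal on each $(\tau_i,\tau_{i+1})$. On this open interval, each entry of each posterior is affine and non-negative. It is thus either positive throughout or identically zero, and the cost is analytic there.

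By Theorem 1 with $\epsilon_0=\tau_i$, the positive entries remain positive at $\tau_i$. The weights have no pole there, so the cost extends analytically across $\tau_i$. Its value at $\tau_i$ is the cost of a feasible mechanism, and hence is at least $h(\tau_i)$. It is at most $h(\tau_i)$ because $h$ is non-increasing. ∎

## Appendix C

We prove Theorem 3. Formula (7) is a marginal value formula of the type studied in [17]. Since $\Lambda$ is unbounded here, we give a direct proof.

We use Sion's minimax theorem [18]: for a continuous concave–convex function on a product of two convex sets, one of which is compact, the supremum and infimum can be exchanged. By Corollary 1,

$$
c_1=\lim_{\epsilon\downarrow0}\frac{h(0)-\tilde h(\epsilon)}{\epsilon}.
$$

*Upper bound.* Let $(P^\epsilon,g^\epsilon)$ be optimal in (6), and let $\lambda\in\Lambda$. Then

$$
\tilde h(\epsilon)-h(0)=\sum_tP_t^\epsilon\big(H(t)-\langle\lambda,t\rangle\big)-\epsilon\sum_t\langle\log t+\lambda,g_t^\epsilon\rangle\ge-\epsilon\sum_tP_t^\epsilon\sigma_t(\lambda).
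$$

Every limit point of $P^\epsilon$ as $\epsilon\to0$ belongs to $\Pi$. Hence $c_1\le\max_{P\in\Pi}\sum_tP_t\sigma_t(\lambda)$.

*Lower bound.* Fix $P\in\Pi$, and put $\mu=\inf_{\lambda\in\Lambda}\sum_tP_t\sigma_t(\lambda)\ge0$. By the minimax theorem, there are $v_t\in\mathbb B_t$ such that, with $n=\sum_tP_tv_t$,

$$
\mu=\sum_tP_t\langle\log t,v_t\rangle-\sup_{\lambda\in\Lambda}\langle\lambda,-n\rangle .
$$

In particular, the supremum is finite. By complementary slackness, $\Lambda$ is described by the constraints $\langle\lambda,t\rangle\le H(t)$, with equality when $P_t>0$. Linear programming duality gives numbers $\Delta_t$, non-negative when $P_t=0$, such that

$$
\sum_t\Delta_tt=-n,\qquad \sum_t\Delta_tH(t)=\sup_{\lambda\in\Lambda}\langle\lambda,-n\rangle .
$$

Let $C=\max_{t:P_t>0}|\Delta_t|/P_t$ and $\eta=\epsilon(1-C\epsilon)$. Set

$$
P_t'=P_t+\eta\Delta_t,\qquad g_t=(1-C\epsilon)P_tv_t .
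$$

For small $\epsilon$ we have $P_t'\ge(1-C\epsilon)P_t\ge0$. So $(P',g)$ is feasible in (6), and its cost is $h(0)-\eta\mu$. Thus $c_1\ge\mu$.

Maximizing over $P$ and applying the minimax theorem again proves (7). The minimum is attained, because the objective is a non-negative convex piecewise linear function on a polyhedron.

*Zero slope.* We have $\sigma_t(\lambda)=0$ exactly when $\log t+\lambda$ is constant on $\Omega_t$. If some $P\in\Pi$ uses $t$, that constant equals $\langle\log t+\lambda,t\rangle=0$. This gives the stated criterion.

Finally, $h(0)>0$, so some $P\in\Pi$ uses a vertex $t$ with $|\Omega_t|\ge2$. Choose $v\in\mathbb B_t$ with $\|Av\|_1=1$, so that $\|v\|_1\ge1$. Split $t$ equally into $t\pm\epsilon v$. By (3) and Pinsker's inequality, the gain is at least $P_t\epsilon^2/2$. Hence $c_1=0$ implies $c_2>0$. ∎

## Appendix D

We prove Theorem 4. Subtracting a constant, assume that $\Phi$ vanishes on point masses. Then $\Phi\ge0$, which settles the case $r=0$.

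Take any feasible mechanism and split its posteriors into vertices of $\mathbb S_\epsilon$. This does not increase its cost. A vertex is of one of two kinds:

- a point mass at a letter with $|z_y|\le\delta$;
- a distribution on two letters $y,y'$ with $z_y<\langle z,q\rangle<z_{y'}$ and $\langle z,q\rangle=\pm\delta$.

For the second kind, call $y$ the first member and $y'$ the second member of the pair. Low letters occur only as first members, and high letters only as second members. For each pair output $u$, let $a_u'$ and $b_u'$ be the joint probabilities of $u$ with its first and second member.

We claim that, for every $\kappa>0$,

$$
\sum_u\min\{\kappa a_u,b_u\}\le\sum_u\min\{\kappa a_u',b_u'\}. \tag{10}
$$

Let $T$ be the set of pairs with $\kappa a_u'\le b_u'$. Put $a=\sum_{u\in T}a_u'$ and $b=\sum_{u\notin T}b_u'$. The right side of (10) equals $\kappa a+b$.

For any $(\alpha,\beta)\in\Gamma$, the left side is at most $\kappa\alpha+r-\beta$. To see this, bound the minimum by $\kappa a_u$ before that point and by $b_u$ after it, dividing one segment proportionally if needed. It therefore suffices to find a point of $\Gamma$ with

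$$
\alpha\le a,\qquad r-\beta\le b. \tag{11}
$$

If $b\ge r$, take $(0,0)$. If $a\ge\ell$, take $(\ell,r)$. Assume now that $a<\ell$ and $b<r$.

Consider the pairs in $T$ whose second member is high. Their first members have total mass at most $a$, and their second members have total mass at least $r-b$. By the privacy criterion, the sum of $z_y-\delta$ over all this mass is non-positive. The function $z(s)-\delta$ is non-decreasing, negative on $[0,a]$, and positive on the high letters. So the first members contribute at least $\int_0^a(z-\delta)$, and the second members at least $\int_{1-r}^{1-b}(z-\delta)$. Hence

$$
G_+(a,r-b)\le0. \tag{12}
$$

In Case 2, where $\ell=\ell_0$, consider also the pairs outside $T$ whose first member is low. Their first members have mass at least $\ell-a$, and their second members have mass at most $b$. The sum of $z_y+\delta$ over this mass is non-negative. The first members contribute at most $\int_a^\ell(z+\delta)$, and the second members at most $\int_{1-b}^1(z+\delta)$. Hence

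$$
G_-(a,r-b)\ge0. \tag{13}
$$

Let $(\alpha,r-b)$ be the point of $\Gamma$ at height $r-b$. If $G_+$ vanishes there, then (12) gives $\alpha\le a$, since $G_+$ strictly decreases in $\alpha$. Otherwise we are in Case 2 and $G_-$ vanishes there. Then (13) gives $\alpha\le a$, since $G_-$ strictly increases in $\alpha$. This proves (11), and hence (10).

The function $F(\theta)=\Phi(1-\theta,\theta,0,\dots,0)$ is concave and vanishes at $0$ and $1$. Interpolate it linearly at $0$, $1$ and the finitely many values of $\theta$ used by the two mechanisms. The interpolant is concave, so it is a non-negative combination of functions $\min\{\kappa(1-\theta),\theta\}$, one for each corner. A pair with masses $(a_u,b_u)$ costs $(a_u+b_u)F\big(b_u/(a_u+b_u)\big)$. Taking the same combination of the inequalities (10) proves the theorem. ∎

## Appendix E

We prove Proposition 3. Let $P_X$ be uniform on three letters, and put $d_i=(e_i-e_3)/4$ for $i=1,2$. Let $\mathcal Y=\{n_1,n_2,f_1,f_2,y_0\}$, with

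$$
Ae_{n_i}=P_X+\gamma d_i,\qquad Ae_{f_i}=P_X-d_i,\qquad Ae_{y_0}=P_X-d_1-d_2 .
$$

For a distribution $q$, the equation $Aq=P_X$ reads $\gamma q(n_i)=q(f_i)+q(y_0)$ for $i=1,2$. So $\mathcal T$ consists of

$$
t_i=\frac{e_{n_i}+\gamma e_{f_i}}{1+\gamma}\quad(i=1,2),\qquad t_3=\frac{e_{n_1}+e_{n_2}+\gamma e_{y_0}}{2+\gamma}.
$$

Take $p=(2t_1+2t_2+t_3)/5$.

Write $A(q-p)=\xi_1d_1+\xi_2d_2$. The criterion is $|\xi_1|+|\xi_2|+|\xi_1+\xi_2|\le4\epsilon$, which implies $|\xi_i|\le2\epsilon$. For $i=1,2$, the two posteriors of (4) at $t_i$ have

$$
\xi_i=\pm2\epsilon,\qquad \xi_{3-i}=0,\qquad q(f_i)=\frac{\gamma\mp2\epsilon}{1+\gamma}.
$$

The posteriors at $t_3$ have

$$
q(y_0)=\frac{\gamma-\xi_1-\xi_2}{2+\gamma},\qquad q(n_i)=\frac{q(y_0)+\xi_i}{\gamma}.
$$

These formulas give $\bar\epsilon=\Theta(\gamma)$.

Put $\epsilon=e^{-1/(2\gamma)}$, let $\gamma\to0$, and suppose that (4) holds. Each posterior in (4) agrees entrywise with its vertex up to a factor $1+o(1)$. Each of $f_1,f_2,y_0$ belongs to only one vertex, so the total weights at $t_1,t_2,t_3$ tend to $2/5,2/5,1/5$. Since $\xi_i$ averages to zero, both posteriors at $t_i$ are used, for $i=1,2$.

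Let $\lambda$ be a dual optimum of the full vertex program. Then $\langle\lambda,q\rangle\le H(q)$ on $\mathbb S_\epsilon$, with equality at the posteriors that are used. On the segment from $e_{n_i}$ to $e_{f_i}$, the linear function $\langle\lambda,\cdot\rangle$ is therefore the secant of $h_b$ through the points $(\gamma\pm2\epsilon)/(1+\gamma)$. It follows that

$$
0\le\lambda(n_i)\le h_b(2\gamma)=o(1),\qquad H(t_1)-\langle\lambda,t_1\rangle=O(\epsilon^2/\gamma)=o(\epsilon).
$$

A posterior used at $t_3$ has entropy $\log2+o(1)$ and $q(y_0)=(1+o(1))\gamma/2$. Hence $\lambda(y_0)=(2\log2+o(1))/\gamma\ge1/\gamma$.

The distribution $q=(1-\epsilon)t_1+\epsilon e_{y_0}$ lies in $\mathbb S_\epsilon$. For small $\gamma$, it satisfies

$$
H(q)-\langle\lambda,q\rangle\le o(\epsilon)+h_b(\epsilon)-\frac\epsilon\gamma\le\epsilon\Big(1+o(1)-\frac1{2\gamma}\Big)<0 .
$$

This contradicts dual feasibility. ∎

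## Appendix F

We prove Proposition 4. A unique optimum is basic, so $\mathcal T^*$ is linearly independent. Its affine hull is thus $p+\operatorname{Null}(A)$, and $p$ lies in the relative interior of its convex hull.

By strict complementarity [19], there is $\lambda\in\Lambda$ such that $\bar H(q)=H(q)-\langle\lambda,q\rangle$ vanishes on $\mathcal T^*$ and is positive on $\mathcal T\setminus\mathcal T^*$. Replacing $H$ by $\bar H$ changes the objective only by a constant.

Call a posterior of (4) *retained* if its vertex lies in $\mathcal T^*$. There are $C,c>0$ such that, for small $\epsilon$, we have $|\bar H|\le C\epsilon$ on the retained posteriors and $\bar H\ge c$ on the others. Let $K_\epsilon$ be the convex hull of the retained posteriors.

Fix $t\in\mathcal T^*$, with perfect privacy weight $P_t$. Any $q\in\mathbb S_\epsilon$ can be written as $p+\epsilon v+n$, with $v\in\mathbb B_t$ and $n\in\operatorname{Null}(A)$ uniformly bounded. The points $p$, $p+P_t\epsilon v$ and $p+\rho'n$ lie in $K_\epsilon$ for some constant $\rho'>0$. With $\rho=\frac12\min\{P_t,\rho'\}$, convexity gives

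$$
p+\rho(q-p)\in K_\epsilon\qquad\text{for all }q\in\mathbb S_\epsilon .
$$

Suppose that an optimum puts weight $w>0$ on non-retained posteriors, and let $q$ be their average. Replace them by retained posteriors of total weight $w/\rho$ and average $p+\rho(q-p)$. Then divide all weights by $1+w(1/\rho-1)$.

The average posterior is again $p$, and the retained weights have changed by at most $2w/\rho$ in total. The cost changes by at most $-cw+2C\epsilon w/\rho$, which is negative for small $\epsilon$. This contradicts optimality. ∎
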